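# Amplification of Decision-changing Imitation on Arbitrary Investor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who imitates another's trades can end up holding more, or less, than either would hold alone. We determine how far this effect can grow when imitators are themselves imitated. We consider one risky asset, free initial and terminal holdings, and an arbitrary directed network. Investors have either exponential utility and deterministic decisions, as in the two-investor model of Wang and Zhao, or a mean-variance objective and adapted decisions. We show that the open-loop Nash equilibrium is unique and express it through a random walk on the network. If the retail investors' rational decisions satisfy a Hölder condition, amplification is bounded by a constant that depends only on the Hölder exponent. The bound holds for all networks, imitation coefficients and horizons, however fast the experts trade. In the exponential-utility model, we characterize up to closure all holding paths that networks can produce, show that chains suffice to approach each of them, and find the exact threshold at which imitation can cause short selling. In that model, a network-independent bound also holds when the excess return clears the market. For rational decisions that are only uniformly bounded, the worst amplification among $n$ investors is of exact order $n$.

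## I. Introduction

On social trading platforms, an expert's trade is copied by followers, whose trades are copied in turn. Most investors therefore feel an expert's influence through a network of intermediaries. Whether such a network can turn moderate differences between investors into extreme positions is a basic question for platforms and regulators.

Merton solved the continuous-time problem of an isolated investor [2]. Wang and Zhao added a penalty for deviating from an expert's *holding* [3], extended it to networks [4], and studied its regulation [5]. With one risky asset, the equilibrium holdings in [4] are convex combinations of the investors' rational holdings, as in the Friedkin–Johnsen model [6]. Imitation of holdings therefore amplifies nothing.

However, followers often see only trades. The work in [1] modeled this *decision-changing imitation* for one expert and one retail investor. It found that the follower can leave the interval between the two rational holdings. This overshoot was proved in the limit of infinitely strong imitation and observed numerically otherwise. Once the convex-combination property fails, it is unclear what a network can do. One link can double the peak of a signal, so a link-by-link estimate allows exponential growth. Growth along a chain does occur in vehicle strings [7].

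Linear-quadratic games have been solved on directed chains [8] and, under a coercivity assumption, on general networks with adapted controls [9]. To our knowledge, no earlier work bounds peak holdings under decision-changing imitation uniformly over networks, or identifies the holdings that networks can produce. We do both. After solving the game on every directed network (Theorem 1), we prove the following.

- If the retail investors' rational decisions satisfy a Hölder condition, amplification is bounded independently of the network, the imitation coefficients, the horizon and the experts' trading speed (Theorem 2).
- With the exponential utility and deterministic decisions of [1], the closure of the set of equilibrium paths is an explicit compact convex set, and chains are extremal (Theorem 3).
- Without the Hölder condition, the worst amplification among $n$ investors lies between $2n-1$ and a constant times $n$ (Theorem 4).
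- In the setting of Theorem 3, market clearing preserves a network-independent bound, with a constant depending on the spread of risk aversions (Theorem 5).

Several ideas come from earlier work. The random-walk reading of static averaging games appears in [10]. Single-agent tracking formulas involving conditional expectations appear in [11]. We use the contour calculus for sectorial operators [12], in forms related to [13] and [14]. The arc-length argument in Theorem 4 follows [15] and uses an inequality from [16]. The main technical step here is a complex resolvent estimate for the tracking problem that is uniform in the horizon and the filtration.

Section II formulates the game and Section III solves it. Section IV states the amplification results. Section V specializes them to two investors, and Section VI concludes. The theorems are proved in the Appendix.

## II. Problem Formulation

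There are $n$ investors who trade during $\mathcal T=[0,T]$. The interest rate is $r>0$, and the risky asset has excess return $v>0$ and volatility $\sigma>0$. If investor $i$ holds the amount $P_i(t)$ of the risky asset, then his or her wealth satisfies
$$dX_i=(rX_i+vP_i)\,dt+\sigma P_i\,dW,\qquad X_i(0)=x_i .$$

### A. Admissible Decisions

Decisions are adapted to a common filtration $(\mathcal F_t)$ that satisfies the usual conditions, with $\mathcal F_0$ trivial. The trivial filtration gives deterministic decisions. Let $\mathcal H$ be the Hilbert space of square-integrable progressively measurable processes, with
$$\langle f,g\rangle=\mathbb E\int_0^Te^{2r(T-t)}f(t)g(t)\,dt,\qquad \|f\|^2=\langle f,f\rangle .$$
The admissible set $\mathcal V$ consists of the absolutely continuous adapted processes $f$ with $\dot f\in\mathcal H$. We write
$$p(t)=e^{r(t-T)},\qquad R=e^{rT},\qquad \bar p=\frac{\langle p,1\rangle}{\langle 1,1\rangle}=\frac{2}{R+1}.$$

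### B. The Game among Experts and Retail Investors

Each investor has a *rational decision* $\bar P_i\in\mathcal V$. An *expert* uses this decision. A *retail investor* $i$ has an imitation coefficient $\theta_i>0$ and weights $w_{ij}\ge0$, with $w_{ii}=0$ and $\sum_jw_{ij}=1$. Given the other decisions, he or she solves

**Problem 1.**
$$\inf_{P_i\in\mathcal V}\ \Psi_i\Big(\tfrac12\|P_i-\bar P_i\|^2\Big)+\frac{\theta_i}{2}\,\mathbb E\int_0^T\Big(\dot P_i-\sum_jw_{ij}\dot P_j\Big)^2dt .$$

Here $\Psi_i$ is convex and continuously differentiable on $[0,\infty)$, with $\Psi_i'>0$. The second term is the integral disparity of [1]. An *equilibrium* is an open-loop Nash equilibrium. The network need not be symmetric, connected or acyclic, and it may contain any number of experts, including none.

### C. Two Special Cases of the Objective

*1) The Merton model.* Decisions are deterministic, which is the class in which [1] computes its solution. The utility is $-\alpha_i^{-1}e^{-\alpha_iX_i(T)}$ with $\alpha_i>0$. Since $X_i(T)$ is Gaussian, completing the square shows that the negative expected utility is $\Psi_i(\frac12\|P_i-\bar P_i\|^2)$, where
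$$\bar P_i=a_ip,\quad a_i=\frac{v}{\alpha_i\sigma^2},\quad \Psi_i(x)=\frac1{\alpha_i}\exp\Big(-\alpha_ix_iR-\frac{v^2T}{2\sigma^2}+\alpha_i^2\sigma^2x\Big).\tag{1}$$
Experts also have $\bar P_j=a_jp$. With one expert and one retail investor, this is the problem of [1] with free endpoints, called Case 2 there.

*2) The real-time model.* The filtration is arbitrary, and experts may follow any decisions in $\mathcal V$. Their future trades need not be known. Retail investor $i$ perceives an excess return $v_i\in\mathcal V$ and has the local mean-variance objective (cf. [17])
$$\mathbb E\int_0^T\Big(e^{r(T-t)}v_iP_i-\tfrac12\alpha_i\sigma^2e^{2r(T-t)}P_i^2\Big)dt .$$
This corresponds to $\bar P_i=v_ip/(\alpha_i\sigma^2)$ and $\Psi_i(x)=\alpha_i\sigma^2x$.

Theorems 1, 2 and 4 concern Problem 1 in general, and Theorems 3 and 5 concern the Merton model. We do not treat prescribed endpoint holdings, or exponential utility with wealth-dependent decisions.

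## III. Solution to the Optimal Investment Game

The form $\mathcal E(f,g)=r^{-2}\,\mathbb E\int_0^T\dot f\dot g\,dt$ on $\mathcal V$ is closed and densely defined in $\mathcal H$. Let $\Lambda\ge0$ be its self-adjoint operator. The kernel of $\Lambda$ consists of the constants. For deterministic decisions, in the variable $y=e^{r(T-t)}$, we have $\Lambda f=-y^{-1}(yf')'$ on $[1,R]$ with Neumann boundary conditions.

Given a rate $c_i>0$ for each retail investor, let $Z$ be the continuous-time random walk that jumps from $i$ to $j$ at rate $c_iw_{ij}$ and stops at experts. Let $G$ be its generator, and let $\mathbf E_i$ denote expectation for the walk started at $i$. Define $M(0)=I$ and
$$M(\lambda)=(I-\lambda G)^{-1}=\int_0^\infty\lambda^{-1}e^{-s/\lambda}e^{sG}\,ds,\qquad \operatorname{Re}\lambda>0.\tag{2}$$

**Theorem 1.** *The game has a unique equilibrium. It is given by*
$$P_i^*=\sum_jM_{ij}(\Lambda)\bar P_j,\tag{3}$$
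*where the rates satisfy*
$$c_i=\frac{r^2\theta_i}{\Psi_i'\big(\frac12\|P_i^*-\bar P_i\|^2\big)}.\tag{4}$$
*Conversely, any positive rates are the equilibrium rates for suitable imitation coefficients.*

Theorem 1 says that the spectral component at $\lambda$ is averaged along a walk of mean duration $\lambda$. Rapid changes of position travel far through the network, while slow changes stay local. The average level does not travel at all, since $\langle P_i^*,1\rangle=\langle\bar P_i,1\rangle$. Overshoot arises because different components are averaged over different investors.

## IV. Amplification Properties of the Equilibrium

Throughout, $K$ denotes a sufficiently large absolute constant, which we do not optimize. Fix $q\in[2,\infty]$, write $|\cdot|_q$ for the norm of $L^q(\Omega)$, and put $\|f\|_*=\sup_t|f(t)|_q$. For $0<\gamma\le1$, let $[f]_\gamma$ be the least $B$ such that $\beta=f/p$ satisfies
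$$|\beta(t)|_q\le B,\qquad|\beta(t)-\beta(t')|_q\le B\,(r|t-t'|)^\gamma\qquad(t,t'\in\mathcal T).$$
A Merton decision has $[ap]_1=|a|$.

### A. A Bound for All Networks

**Theorem 2.** *Suppose that $\bar P_j=P^0+f_j+\xi_j$ with $P^0,f_j,\xi_j\in\mathcal V$, and that $\xi_j=0$ for every retail investor. Then, for every $i$ and $t$,*
$$|P_i^*(t)-P^0(t)|_q\le K\Big(\frac{p(t)}{\gamma}\max_j[f_j]_\gamma+\max_j\|\xi_j\|_*\Big).\tag{5}$$

The constant does not depend on $n$, the network, $\theta_i$, $\Psi_i$, $r$, $T$, $q$ or the filtration. For example, suppose that the retail investors agree on a benchmark and each expert always stays within one dollar of it. Then every investor always stays within $K$ dollars of it, however quickly and unpredictably the experts trade and however long the chains of imitators are.

### B. The Exact Range of Equilibrium Decisions

Consider the Merton model with $r,T,v,\sigma$ fixed. Let $\omega_1<\omega_2<\cdots$ be the positive zeros of $\mathrm Y_1(\omega)\mathrm J_1(\omega R)-\mathrm J_1(\omega)\mathrm Y_1(\omega R)$, where $\mathrm J$ and $\mathrm Y$ are Bessel functions. The nonconstant eigenfunctions of $\Lambda$ are
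$$\psi_l(t)=\mathrm Y_1(\omega_l)\mathrm J_0(\omega_le^{r(T-t)})-\mathrm J_1(\omega_l)\mathrm Y_0(\omega_le^{r(T-t)}),$$
with eigenvalues $\omega_l^2$. Define
$$Q(s,t)=\sum_l\frac{e^{-s/\omega_l^2}}{\omega_l^2}\frac{\langle p,\psi_l\rangle}{\|\psi_l\|^2}\psi_l(t),\qquad\Gamma(t)=\int_0^\infty\max\{-Q(s,t),0\}\,ds .$$
Neither function depends on the network.

**Theorem 3.** *Let $0<a_-<a_+$ and $\Delta=a_+-a_-$. Consider all games in the Merton model, of any size, in which every $a_j$ lies in $[a_-,a_+]$.*

*(a) For $a\in[a_-,a_+]$, the uniform closure of the set of equilibrium decisions of retail investors with $a_i=a$ is the compact convex set*
$$\Big\{a\bar p+\int_0^\infty A(s)Q(s,\cdot)\,ds\ :\ A:(0,\infty)\to[a_-,a_+]\text{ measurable}\Big\}.\tag{6}$$
*Every element is approached by chains that end at one expert and in which all the other investors have $a_j\in\{a_-,a_+\}$.*

*(b) Over all these games and all their investors,*
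$$\sup P_i^*(t)=a_+p(t)+\Delta\,\Gamma(t),\qquad\inf P_i^*(t)=a_-p(t)-\Delta\,\Gamma(t).\tag{7}$$

*(c) We have $\Gamma\le Kp$ on $\mathcal T$. For $0<t<T$, we have $\Gamma(t)>0$, and both values in (7) lie strictly beyond the corresponding values for one expert and one retail investor.*

*(d) For investors with $a_i=a$,*
$$\sup\|P_i^*-\bar P_i\|=\max\{a_+-a,\ a-a_-\}\,\|p-\bar p\| .$$

Part (a) describes everything that a platform can induce by choosing the population, the links and the imitation coefficients. Up to closure, cycles, branching, additional experts and intermediate risk aversions add nothing to what chains can do.

Part (b) gives the threshold for short selling. Every rational decision is positive. For risk aversions in $[\alpha_{\min},\alpha_{\max}]$, all holdings remain nonnegative in every network if and only if
$$\frac{\alpha_{\max}}{\alpha_{\min}}\le1+\Big(\max_t\frac{\Gamma(t)}{p(t)}\Big)^{-1}.$$
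By (c), the condition $\alpha_{\max}/\alpha_{\min}\le1+1/K$ suffices for every horizon and interest rate.

By (1), part (d) determines the worst expected utility. It is already approached by following a single expert with $\theta\to\infty$. Thus networks increase the worst overshoot at every interior time, but they do not increase the worst loss of expected utility.

### C. Arbitrary Rational Decisions

The regularity assumption on retail investors in Theorem 2 cannot be dropped.

**Theorem 4.** *If $\|\bar P_j\|_*\le1$ for all $j$, then $\|P_i^*\|_*\le Kn$ for all $i$. Conversely, for every $r,T,n$, every $t_0\in\mathcal T$ and every $\delta>0$, there is a chain of $n$ investors with deterministic rational decisions $|\bar P_j|\le1$ in which one investor holds at least $2n-1-\delta$ at time $t_0$.*

In this chain, the investors disagree on widely separated time scales, and each link adds almost two units. The upper bound shows that the gains of individual links never compound geometrically.

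### D. Market Clearing

Finally, we let demand determine the return. In the Merton model, replace $v$ by a deterministic function $v(\cdot)\in\mathcal V$ that investors take as given, with $r$ and $\sigma$ unchanged. Fix $v_0>0$ and put $a_j=v_0/(\alpha_j\sigma^2)$. We say that $v(\cdot)$ *clears the market* if $\sum_jP_j^*=\sum_ja_jp$. Without imitation, this supply gives $v\equiv v_0$.

**Theorem 5.** *In this model, a market-clearing return exists. Every such return satisfies*
$$|v(t)-v_0|\le K_\varrho\,v_0,\qquad|P_i^*(t)|\le K_\varrho\,p(t)\max_ja_j$$
*for all $i$ and $t$, where $K_\varrho$ depends only on $\varrho=\max_j\alpha_j/\min_j\alpha_j$.*

## V. The Two-Investor Example

Let investor 1 follow expert 2 in the Merton model, and put $N=(1+c_1\Lambda)^{-1}$. Formula (3) becomes
$$P_1^*=a_2p+(a_1-a_2)Np .$$
As $\theta_1\to\infty$, we have $c_1\to\infty$ and $Np\to2/(e^{rT}+1)$. This recovers [1, Theorem 6]. Comparing with (7) at $t=0$ gives $\Gamma(0)\ge p(0)\tanh(rT/2)$. Hence the bound $\Gamma(0)\le Kp(0)$ has the right order for long horizons.

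The ordering observed numerically in [1] for finite $\theta_1$ in Case 2 also follows. The function $h=p-Np$ satisfies
$$\ddot h=r^2p+r^2c_1^{-1}e^{2r(T-t)}h,\qquad\dot h(0)>0,\qquad\langle h,1\rangle=0 .$$
So $\ddot h>0$ wherever $h\ge0$. If $h(0)\ge0$, then $h$ would be positive afterwards, contradicting $\langle h,1\rangle=0$. Thus $h$ starts negative, reaches zero once, and then stays positive. Also $Np>0$ by the maximum principle. For $a_1\ne a_2$, the follower therefore overshoots before a unique crossing time and lies between the two rational decisions after it.

## VI. Conclusion

We solved the game of decision-changing imitation on every directed network, for one risky asset and free endpoint holdings. Under a Hölder condition on the retail investors' rational decisions, amplification is bounded independently of the network. Without that condition, its worst order is linear in the number of investors. In the Merton model, we found the exact range of equilibrium holdings and showed that chains exhaust it up to closure. Whether similar bounds hold for exponential utility with wealth-dependent decisions remains open.

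## Appendix: Proofs

### A. Proof of Theorem 1

Problem 1 is strictly convex and differentiable. A profile in which experts use their rational decisions is therefore an equilibrium exactly when, for all retail $i$ and all $h\in\mathcal V$,
$$\Psi_i'\big(\tfrac12\|P_i-\bar P_i\|^2\big)\langle P_i-\bar P_i,h\rangle+r^2\theta_i\,\mathcal E\Big(P_i-\sum_jw_{ij}P_j,\ h\Big)=0.\tag{8}$$

*Existence.* For positive rates $c$, let $P^c$ be the right side of (3). The matrix $M(\lambda)$ is stochastic for $\lambda\ge0$, and bounded functions of $\Lambda$ preserve $\mathcal V$. Hence $P_i^c\in\mathcal V$ and
$$\|P_i^c-\bar P_i\|\le b:=\sum_j\|\bar P_j\|.$$
The identity $M-I=\lambda GM$ and the spectral theorem give
$$\langle P_i^c-\bar P_i,h\rangle=\mathcal E\big((GP^c)_i,h\big).$$
So $P^c$ is an equilibrium whenever (4) holds. Solving (4) for $\theta_i$ proves the converse assertion of the theorem.

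By dominated convergence in the spectral integrals, $c\mapsto P^c$ is continuous into $\mathcal H^n$. The right side of (4) thus defines a continuous self-map of the box
$$\prod_i\big[r^2\theta_i/\Psi_i'(b^2/2),\ r^2\theta_i/\Psi_i'(0)\big].$$
Brouwer's theorem gives a fixed point.

*Uniqueness.* Let $(h_j)$ be the difference of two equilibria, and put $d_j=\mathcal E(h_j,h_j)^{1/2}$. Subtracting the two equations (8) and testing with $h_i$ gives
$$S_i+r^2\theta_i\Big(d_i^2-\sum_jw_{ij}\mathcal E(h_j,h_i)\Big)=0 .$$
Here $S_i$ comes from the first term of the objective. By strict convexity of that term, $S_i\ge0$, with equality only if $h_i=0$.

Choose $i$ with $d_i$ maximal. If $i$ is an expert, then $h_i=0$. Otherwise the bracket is nonnegative by Cauchy–Schwarz, and again $h_i=0$. Hence all $d_j$ vanish. Then all $S_j$ vanish, and the equilibria coincide. ∎

### B. The Resolvent of $\Lambda$

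From now on we index processes by $y=e^{r(T-t)}\in[1,R]$, so that $p=1/y$ and larger $y$ means earlier time. Primes denote derivatives in $y$, and $\mathbb E_y$ is the conditional expectation at the corresponding time. Then
$$\langle f,g\rangle=r^{-1}\mathbb E\int_1^Ryfg\,dy,\qquad\mathcal E(f,g)=r^{-1}\mathbb E\int_1^Ryf'g'\,dy .$$
We complexify all spaces. Let $k\neq0$ satisfy $\operatorname{Re}k\ge\varepsilon\kappa$, where $\kappa=|k|$ and $\varepsilon>0$. Put
$$N_k=k^2(k^2+\Lambda)^{-1},\qquad\ell(y)=\min\{y-1,\ 1/\kappa\}.$$
In this subsection, $C$ and the constants implicit in $\asymp$ depend only on $\varepsilon$.

**Lemma 1.** *Let $(yu')'=k^2yu$, with $u(1)=1$ and $u'(1)=0$. Then $u$ has no zeros on $[1,\infty)$, and*
$$|u'(y)/u(y)|\asymp\kappa^2\ell(y),\qquad|u(z)|\le Ce^{-\varepsilon\kappa(y-z)/2}|u(y)|\quad(1\le z\le y).$$

*Proof.* Let $F(y)=\int_1^yz(|u'|^2+\kappa^2|u|^2)\,dz$. Integration by parts gives
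$$yu'\bar u=\int_1^yz|u'|^2dz+k^2\int_1^yz|u|^2dz .$$
Multiplying by $\bar k/\kappa$ and taking real parts, we obtain
$$\varepsilon F\le y|u||u'|\le F'/(2\kappa).\tag{9}$$
Thus $u$ and $u'$ do not vanish for $y>1$, and $e^{-2\varepsilon\kappa y}F(y)$ is nondecreasing.

We claim that, for $y>1$,
$$y|u|^2\le\frac{8F}{\kappa^2\ell},\qquad y|u'|^2\le2\kappa^2\ell F.\tag{10}$$
We use the elementary inequality
$$|g(y)|^2\le\frac2L\int_{y-L}^y|g|^2+2L\int_{y-L}^y|g'|^2 .$$
Taking $g=u$ and $L=\ell(y)/2$, so that $z\ge y/2$ on the interval, gives the first bound. If $\ell(y)=1/\kappa$, taking $g=zu'$ and $L=1/\kappa$ gives the second. If $\ell(y)=y-1$, the second follows from Cauchy–Schwarz in $yu'=k^2\int_1^yzu\,dz$.

By the first inequality in (9), both bounds in (10) can be reversed up to constants. Therefore $|u'/u|\asymp\kappa^2\ell\le\kappa$. This also proves the second assertion when $y-z\le1/\kappa$.

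Otherwise put $z_1=z+1/\kappa$. Then $\ell(z_1)=\ell(y)=1/\kappa$, and
$$|u(z)|^2\le C|u(z_1)|^2\le C\frac y{z_1}e^{-2\varepsilon\kappa(y-z_1)}|u(y)|^2 .$$
Since $y/z_1\le1+\kappa(y-z_1)$, the assertion follows. ∎

We next need a criterion for the action of $\Lambda$. If $Y\in\mathcal V$, $g\in\mathcal H$ and $\langle g,1\rangle=0$, then
$$-yY'(y)=\mathbb E_y\int_1^yzg(z)\,dz\ \text{ for a.e. }y\quad\Longrightarrow\quad\Lambda Y=g.\tag{11}$$
Indeed, write $h\in\mathcal V$ as $h(z)=h(R)-\int_z^Rh'$. Here $h(R)$ is deterministic and $h'$ is adapted, so Fubini's theorem and conditioning give $\langle g,h\rangle=\mathcal E(Y,h)$.

**Lemma 2.** *For $f\in\mathcal V$,*
$$N_kf(y)=\int\mathbb E_m[f(z)]\ \nu_y(dm,dz),\tag{12}$$
*where $\nu_y$ is the complex measure on $\{y\le m\le R,\ 1\le z\le m\}$ given by*
$$\nu_y(dm,dz)=k^2z\,u(y)u(z)\Big[\frac{\delta_R(dm)}{Ru(R)u'(R)}+\frac{dm}{mu(m)^2}\Big]dz .$$
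*Its total mass is $1$.*

*Proof.* Put $B(m)=k^2\,\mathbb E_m\int_1^mzuf\,dz$. The right side of (12) is
$$Y(y)=u(y)\Big[\frac{B(R)}{Ru(R)u'(R)}+\int_y^R\frac{B(m)}{mu(m)^2}dm\Big].$$
This process belongs to $\mathcal V$. It satisfies $y(u'Y-uY')=B$ and $Y'(R)=0$.

Fix $y_0$, and put $\hat Y=\mathbb E_{y_0}Y$ and $\hat f=\mathbb E_{y_0}f$ on $[1,y_0]$. By the tower property,
$$y(u'\hat Y-u\hat Y')=k^2\int_1^yzu\hat f\,dz .$$
Hence $\hat Y'(1)=0$, and differentiation gives $-(y\hat Y')'=k^2y(\hat f-\hat Y)$. Integrating up to $y_0$ yields
$$-y_0Y'(y_0)=k^2\,\mathbb E_{y_0}\int_1^{y_0}z(f-Y)\,dz .$$
At $y_0=R$ this gives $\langle f-Y,1\rangle=0$. So (11) gives $\Lambda Y=k^2(f-Y)$, that is, $Y=N_kf$. The mass is $1$ because $N_k1=1$. ∎

Write $d=2m-y-z$. By Lemma 1,
$$|\nu_y|(dm,dz)\le C\frac zm\,e^{-\varepsilon\kappa d/2}\Big[\frac{\delta_R(dm)}{\ell(R)}+\kappa^2dm\Big]dz.\tag{13}$$
We have $\int_1^me^{-\varepsilon\kappa(m-z)/4}dz\le C\ell(m)$ and $\ell(m)\le\min\{m,1/\kappa\}$. It follows that
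$$\int\frac mz(1+\kappa d)\,d|\nu_y|\le C,\qquad\int\frac1z\,d|\nu_y|\le C\Big(\frac1R+\kappa\Big).\tag{14}$$

**Lemma 3.** *Let $f\in\mathcal V$, and put $f^\circ=f-\langle f,1\rangle/\langle1,1\rangle$. Then*
$$\|N_kf\|_*\le C\|f\|_*.\tag{15}$$
*If $[f]_\gamma\le1$, then also*
$$|N_kf(y)-f(y)|_q\le Cy^{-1}(\kappa y)^{-\gamma},\qquad|N_kf^\circ(y)|_q\le C\kappa.\tag{16}$$

*Proof.* Conditional expectation contracts $L^q$, so (12) and (14) give (15).

Now let $[f]_\gamma\le1$. For $z\le m$, using $\log(m/z)\le(m-z)/z$, we have
$$|f(z)-f(m)|_q\le\frac{m-z}{zm}+\frac1m\Big(\frac{m-z}z\Big)^\gamma\le\frac2z\Big(\frac{m-z}m\Big)^\gamma .$$
Since $\mathbb E_mf(m)=f(m)$, on the support of $\nu_y$ we get
$$|\mathbb E_mf(z)-f(y)|_q\le|f(z)-f(m)|_q+|f(m)-f(y)|_q\le\frac{4m}{zy}\Big(\frac dy\Big)^\gamma .$$
The first bound in (16) follows from (14), because $\nu_y$ has mass $1$ and $(\kappa d)^\gamma\le1+\kappa d$.

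The constant $f-f^\circ$ has modulus at most $2/(R+1)$. If $\kappa\ge1/R$, the second bound in (16) therefore follows from $|f(z)|_q\le1/z$ and (14). If $\kappa<1/R$, put
$$V(y)=\int_y^R\frac1m\,\mathbb E_m\int_1^mzf^\circ(z)\,dz\,dm .$$
Then $\Lambda V=f^\circ$ by (11). Also $\|V\|_*\le3R$, since $|zf^\circ(z)|_q\le3$. By (15), the process $N_kf^\circ=k^2(V-N_kV)$ has norm at most $C\kappa^2R\le C\kappa$. ∎

### C. Functions of $\Lambda$

For $0<\varphi<\pi/2$, let $\Sigma_\varphi=\{\lambda\ne0:|\arg\lambda|\le\varphi\}$. Orient its boundary inward along the upper ray and outward along the lower ray. If $\arg\lambda\in[\varphi,2\pi-\varphi]$, then
$$\lambda(\lambda-\Lambda)^{-1}=N_k,\qquad k^2=-\lambda,\qquad\operatorname{Re}k\ge\kappa\sin(\varphi/2).$$
So Lemma 3 applies with constants depending only on $\varphi$.

**Lemma 4.** *Let $\mu_1,\dots,\mu_n$ be holomorphic near $\Sigma_\varphi$ and defined at $0$, with $\sum_j|\mu_j|\le H$ on $\Sigma_\varphi\cup\{0\}$. If $f_j\in\mathcal V$ and $[f_j]_\gamma\le1$, then*
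$$\Big|\sum_j\mu_j(\Lambda)f_j(y)\Big|_q\le\frac{C_\varphi H}{\gamma y}.$$

*Proof.* Fix $y$ and put
$$\chi(\lambda)=\frac{\lambda}{\lambda+y^{-2}},\qquad\Theta_j(\lambda)=\big[\lambda(\lambda-\Lambda)^{-1}-\chi(\lambda)\big]f_j^\circ .$$
On $\partial\Sigma_\varphi$, with $\kappa=|\lambda|^{1/2}$, we have $|\chi|\le(\kappa y)^2$ and $|1-\chi|\le(\kappa y)^{-2}$. Together with (16) and $|f_j^\circ(y)|_q\le3/y$, this gives
$$|\Theta_j(\lambda)(y)|_q\le C_\varphi\,y^{-1}\min\{\kappa y,(\kappa y)^{-\gamma}\}.\tag{17}$$
The same estimates, applied at all points of $[1,R]$, give
$$\|\Theta_j(\lambda)\|_*\le C_{\varphi,y}\min\{\kappa,\kappa^{-\gamma}\}.\tag{18}$$

We claim that
$$\mu_j(\Lambda)f_j^\circ=\frac1{2\pi\mathrm i}\int_{\partial\Sigma_\varphi}\mu_j(\lambda)\Theta_j(\lambda)\frac{d\lambda}\lambda.\tag{19}$$
By (18), the integral converges absolutely in $C([1,R];L^2(\Omega))$, and hence in $\mathcal H$. Both sides are orthogonal to the constants. After spectral projection onto any compact subset of $(0,\infty)$, they agree by Cauchy's formula
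$$\mu_j(x)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma_\varphi}\mu_j(\lambda)\Big[\frac1{\lambda-x}-\frac1{\lambda+y^{-2}}\Big]d\lambda,\qquad x>0 .$$
This proves (19).

Now evaluate (19) at $y$, sum over $j$, and use (17) with
$$\int_0^\infty\min\{x,x^{-\gamma}\}\,\frac{dx}x\le\frac2\gamma.$$
The constant parts contribute $|\sum_j\mu_j(0)(f_j-f_j^\circ)|\le2H/y$. ∎

### D. Proof of Theorem 2

The rows of $M$ sum to $1$, so
$$P_i^*-P^0=\sum_jM_{ij}(\Lambda)f_j+\sum_jM_{ij}(\Lambda)\xi_j .$$
Since $e^{sG}$ is stochastic, (2) gives
$$\sum_j|M_{ij}(\lambda)|\le\frac1{\cos(\arg\lambda)},\qquad\operatorname{Re}\lambda>0.\tag{20}$$
Lemma 4 with $\varphi=\pi/3$ and $H=2$ bounds the first sum as required.

If $i$ is an expert, the second sum is $\xi_i$. Otherwise let $\tau>0$ be the time at which $Z$ reaches an expert. For an expert $j$, formula (2) reads
$$M_{ij}(\lambda)=\mathbf E_i[e^{-\tau/\lambda};\ \tau<\infty,\ Z_\tau=j].$$
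The second sum is therefore $\mathbf E_i[e^{-\tau/\Lambda}\xi_{Z_\tau};\tau<\infty]$, where $e^{-s/\Lambda}$ vanishes on constants. It suffices to show that
$$\|e^{-s/\Lambda}f\|_*\le C\|f\|_*\qquad\text{for all }s>0 .$$

Put $g_s(\lambda)=e^{-s/\lambda}-\lambda/(\lambda+s)$. On $\Sigma_{\pi/3}$ we have $|g_s(\lambda)|\le C\min\{|\lambda|/s,\ s/|\lambda|\}$. Cauchy's formula gives
$$e^{-s/\Lambda}f=f-N_{\sqrt s}f+\frac1{2\pi\mathrm i}\int_{\partial\Sigma_{\pi/3}}g_s(\lambda)\,\lambda(\lambda-\Lambda)^{-1}f\,\frac{d\lambda}\lambda .$$
By (15), each term has norm at most $C\|f\|_*$, with $C$ absolute. ∎

### E. Proof of Theorem 3

By definition, $Q(s,\cdot)=\Lambda^{-1}e^{-s/\Lambda}(p-\bar p)$. Its series converges in $\mathcal V$, and hence uniformly. Apply (19) to $f=p$ and $\mu(\lambda)=\lambda^{-1}e^{-s/\lambda}$, with $\varphi=\pi/3$ and $\gamma=1$. On the contour, $\int_0^\infty|\lambda^{-1}e^{-s/\lambda}|\,ds=2$. So (17) and (18) give
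$$\int_0^\infty|Q(s,t)|\,ds\le Kp(t),\qquad\int_0^\infty\sup_t|Q(s,t)|\,ds<\infty.\tag{21}$$
Comparing eigenfunction coefficients shows that $\int_0^\infty Q\,ds=p-\bar p$. By (2) and (3), it also shows that
$$P_i^*=a_i\bar p+\int_0^\infty\mathbf E_i[a_{Z_s}]\,Q(s,\cdot)\,ds.\tag{22}$$

*(a)* By (22), every equilibrium decision with $a_i=a$ belongs to the set (6). By (21), $Q$ can be approximated by simple functions in $L^1((0,\infty);C(\mathcal T))$. Therefore $A\mapsto\int AQ\,ds$ is continuous on bounded subsets of $L^\infty$, from the weak-* topology to the uniform topology. So the set (6) is compact, and it is clearly convex.

Functions with values in $\{a_-,a_+\}$ and finitely many jumps are weak-* dense among the admissible $A$. To see this, match the average of $A$ on each cell of a fine partition of a long interval. It remains to approach the path associated with such a function $A$. Suppose that $A$ is constant on $[S,\infty)$, where $S>0$.

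For $\delta>0$, take investors $0,1,\dots,J$ with $J=\lceil S/\delta\rceil$. Let investor $j$ follow investor $j+1$, and let $J$ be the expert. Set $a_0=a$ and $a_j=A(j\delta)$ for $j\ge1$. By Theorem 1, we can choose the imitation coefficients so that every rate equals $1/\delta$.

Starting from $0$, the position $Z_s$ is then a Poisson variable of mean $s/\delta$, capped at $J$. As $\delta\to0$, the law of large numbers gives $\mathbf E_0[a_{Z_s}]\to A(s)$ at every continuity point $s>0$ of $A$. By (21), (22) and dominated convergence, $P_0^*$ converges uniformly to the required path.

*(b)* At a fixed $t$, the expression in (6) is largest when $a=a_+$, with $A=a_+$ on $\{Q>0\}$ and $A=a_-$ on $\{Q<0\}$. The positive part of $Q(\cdot,t)$ has integral $\Gamma+p-\bar p$. The maximum is therefore
$$a_+\bar p+a_+(\Gamma+p-\bar p)-a_-\Gamma=a_+p+\Delta\Gamma .$$
The minimum is computed in the same way. Experts' holdings lie between these two values.

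*(c)* The upper bound follows from (21). Fix $0<t<T$ and the corresponding $y\in(1,R)$. We show that $Q(\cdot,t)$ takes both signs on sets of positive measure. Its Laplace transform is
$$\Phi(c)=\int_0^\infty e^{-cs}Q(s,t)\,ds=(1+c\Lambda)^{-1}p\,(y)-\bar p .$$
Choose a smooth $\tilde p$ with compact support in $(1,R)$ that equals $p$ near $y$. By (13) with $k=c^{-1/2}$, and since $d\ge|y-z|$, the contribution of $p-\tilde p$ to $\Phi(c)$ is $O(c^3)$ as $c\downarrow0$. Moreover,
$$(1+c\Lambda)^{-1}\tilde p=\tilde p-c\Lambda\tilde p+c^2\Lambda^2\tilde p-c^3(1+c\Lambda)^{-1}\Lambda^3\tilde p .$$
Using (15) for the last term, we obtain
$$\Phi(c)=\Phi(0)+cy^{-3}+9c^2y^{-5}+O(c^3).$$
If $Q(\cdot,t)\ge0$ almost everywhere, then $\Phi$ is nonincreasing. If $Q(\cdot,t)\le0$ almost everywhere, then $\Phi$ is concave. The expansion excludes both cases. In particular, $\Gamma(t)>0$.

Consequently, attaining either value in (7) requires $A$ to equal each of $a_-$ and $a_+$ on a set of positive measure. With one expert and one retail investor, $A(s)=a_2+(a_1-a_2)e^{-cs}$. The holding at time $t$ is continuous in $(a_1,a_2,c)$ on the compact set $[a_-,a_+]^2\times[0,\infty]$, and no $A$ in this family has the required property. This proves the strict inequalities.

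*(d)* We have $P_i^*-\bar P_i=\mu(\Lambda)p$, where $\mu(\lambda)=\sum_jM_{ij}(\lambda)(a_j-a)$. Here $\mu(0)=0$, and $|\mu|\le\max\{a_+-a,\ a-a_-\}$ on $[0,\infty)$. This gives the upper bound. The choices $A\equiv a_\pm$ in (6) show that it is sharp. ∎

### F. Proof of Theorem 4

*Upper bound.* We use the following consequence of the Borwein–Erdélyi inequality [16]. Let $f(x)=g(x)/\prod_{l=1}^L(x-z_l)$, where the $z_l$ are nonreal and $g$ is a complex polynomial of degree at most $L$. Then
$$|f'(x)|\le\sup_{\mathbb R}|f|\ \sum_{l=1}^L\frac{2|\operatorname{Im}z_l|}{|x-z_l|^2},\qquad x\in\mathbb R.\tag{23}$$

The functions $x\mapsto M_{ij}(e^{\mathrm i\pi/3}x^2)$ have the common denominator $\det(I-e^{\mathrm i\pi/3}x^2G)$. It has degree at most $2n$ and no real zeros. By (20), every linear combination over $j$ with coefficients of modulus one is bounded by $2$ on $\mathbb R$, so (23) applies to it.

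At each $x$, choose the coefficients to align the phases of the derivatives. The resulting bound holds with the same right side for all choices, and each summand in (23) has integral $2\pi$. Treating the lower ray in the same way, we get
$$\int_{\partial\Sigma_{\pi/3}}\sum_j|M_{ij}'(\lambda)|\,|d\lambda|\le16\pi n.\tag{24}$$

For nonzero $\lambda\in\partial\Sigma_{\pi/3}$ and $x\ge0$, let $L_\lambda(x)=\int(\zeta-x)^{-1}d\zeta$. The integral runs from $\lambda$ to $-\lambda$ along the semicircle centered at $0$ that avoids the positive axis. By (15),
$$\|L_\lambda(\Lambda)f\|_*\le C\|f\|_* .$$
For $x>0$ we have $\partial_\lambda L_\lambda(x)=(\lambda+x)^{-1}-(\lambda-x)^{-1}$. Also $L_\lambda(x)\to0$ as $\lambda\to0$, while $L_\lambda(x)\to\pm\mathrm i\pi$ at infinity on the upper and lower rays respectively. Cauchy's formula and integration by parts give
$$M_{ij}(x)=M_{ij}(\infty)+\frac1{2\pi\mathrm i}\int_{\partial\Sigma_{\pi/3}}M_{ij}'(\lambda)L_\lambda(x)\,d\lambda .$$
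This also holds at $x=0$, where $L_\lambda(0)=\pm\mathrm i\pi$. Since $L_\lambda(x)$ is uniformly bounded, we may substitute $\Lambda$ for $x$. The matrix $M(\infty)$ is stochastic, so (3) and (24) give $\|P_i^*\|_*\le1+Cn$.

*Lower bound.* We prove by induction on $n$ that, for every $\delta>0$, there is a chain with deterministic $|\bar P_j|\le1$ whose first investor has a decision $P$ satisfying
$$P(t_0)\ge2n-1-\delta,\qquad\|P+1\|\le\delta .$$
For $n=1$, take an expert whose decision is a smooth narrow spike, equal to $1$ at $t_0$ and to $-1$ outside a small neighborhood of $t_0$.

For the induction step, first choose such a spike $f$ with $\|f+1\|\le\delta/3$. Next choose $c>0$ so small that $N=(1+c\Lambda)^{-1}$ satisfies $Nf(t_0)\ge1-\delta/3$.

The operator $N$ preserves deterministic functions, and on these the functional $h\mapsto Nh(t_0)$ is bounded in the norm of $\mathcal H$. Apply the induction hypothesis with a tolerance that is at most $\delta/3$ and small enough to give $NP(t_0)\le-1+\delta/3$.

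Add an investor with rational decision $f$ who follows the first investor of that chain at rate $c$. The other decisions do not change, and the new one is $\tilde P=Nf+(I-N)P$. Hence
$$\tilde P(t_0)\ge(1-\delta/3)+(2n-1-\delta/3)+(1-\delta/3)=2n+1-\delta .$$
Finally, $\tilde P+1=N(f+1)+(I-N)(P+1)$ has norm at most $\delta$, because $N$ and $I-N$ are contractions on $\mathcal H$. ∎

### G. Proof of Theorem 5

Put $g=vp/v_0$, and let $a_-$ and $a_+$ be the smallest and largest $a_j$. The rational decisions are $a_jg$. The formula for $\Psi_i$ in (1) holds with $v^2T$ replaced by $v_0^2\|g\|^2$. Define
$$\mu_i(\lambda)=\sum_jM_{ij}(\lambda)a_j,\qquad\mu=\frac1n\sum_i\mu_i .$$
By Theorem 1, market clearing means $\mu(\Lambda)g=\mu(0)p$. Since $a_-\le\mu\le a_+$ on $[0,\infty)$, this gives
$$g=\frac{\mu(0)}{\mu}(\Lambda)\,p,\qquad P_i^*=\frac{\mu(0)\mu_i}{\mu}(\Lambda)\,p.\tag{25}$$

For arbitrary positive rates, (25) defines elements of $\mathcal V$. In $\mathcal H$, they depend continuously on the rates and are bounded independently of them. The right side of (4) therefore maps all positive rates continuously into a fixed compact box of positive rates. A Brouwer fixed point gives a market-clearing return.

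For the bounds, choose $\varphi$ with $\cos\varphi=1-1/(2\varrho)$. By (20), on $\Sigma_\varphi$ we have
$$\Big|\mu_i-\frac{a_++a_-}2\Big|\le\frac{a_+-a_-}{2\cos\varphi}\le\frac{a_+}2 ,$$
and the same holds for $\mu$. Hence $|\mu|\ge a_-/2$ and $|\mu_i|\le3a_+/2$ there. The two multipliers in (25) are thus holomorphic near $\Sigma_\varphi$, and they are bounded on it by $2\varrho$ and $3\varrho a_+$ respectively.

Lemma 4 with $f=p$ and $\gamma=1$ bounds $|g|$ by a multiple of $p$, and $|P_i^*|$ by a multiple of $a_+p$. Both constants depend only on $\varrho$. Since $v=v_0g/p$, the theorem follows. ∎
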